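\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hA}{\widehat{\mA}_n^{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Averaging Proof of Consistency for Topology Inference\\ under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The links among the observed nodes of a diffusion network can be learned even when all other nodes are hidden. For a vector autoregression with Gaussian noise and the Laplacian combination rule, Chen, Wang, and Shen proved that a scaled difference of two sample correlation matrices converges in probability to the observed block of the combination matrix. We give a short, elementary proof of their theorem. Each output signal is a weighted average of input signals, so each sample correlation of the outputs is a weighted average of sample correlations of white noise. The latter have variance at most $2/n$ for $n$ samples, and the triangle inequality passes this bound to the former. The proof also bounds the mean squared error of each entry, independently of the size and topology of the network.
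\end{abstract}

\section{Introduction}

Topology inference asks which nodes of a network interact, given the signals that they emit. The task is harder when only some nodes are monitored, because hidden nodes create correlations between nodes that are not linked \cite{matta2020}. For a symmetric vector autoregression (VAR) model, Chen, Wang, and Shen \cite{chen2022} removed this effect by subtracting the three-lag sample correlation from the one-lag sample correlation. Their main theorem says that the resulting estimator is consistent. Machado et al.\ \cite{machado2023} later used the theorem to justify a learning method, and Santos et al.\ \cite{santos2024} extended it to spatially correlated noise, referring to \cite{chen2022} for the convergence argument.

The mean of the estimator is easy to compute. The difficulty is to control its fluctuations, since the samples are dependent in time. The proof in \cite{chen2022} uses Wishart covariances, Kronecker products, and a matrix version of a corollary of the Stolz theorem. More recently, Vu, Lokhov, and Vuffray \cite{vu2025} obtained exponential tail bounds for a nearly identical estimator and any stable symmetric matrix. They write each entry as a Gaussian quadratic form in the whole trajectory and bound its eigenvalues; see \cite{basu2015} for a related method for stationary processes. One can also appeal to general time series tools, such as the ergodic theorem or Bartlett-type fourth-moment formulas.

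The earlier argument closest to ours is the textbook proof that sample covariances of a stationary linear process are consistent \cite[Secs.~7.3 and 11.2]{brockwell1991}. It expands them in sample covariances of the noise, uses the fact that the noise products are uncorrelated, and finishes with a truncation and a double limit. We borrow the first two ideas. We also use the fact that the combination matrix is a multiple of a stochastic matrix, which served in \cite{matta2019,santos2024} to bound population correlations. Our contributions are the following.
\begin{itemize}
\item We observe that, under the Laplacian rule, the expansion is an exact convex combination at every sample size, with the initial transient included. The triangle inequality then reduces the theorem of \cite{chen2022} to the variance of a sum of uncorrelated terms. The proof needs no eigenvalue bound, covariance decay estimate, truncation, or limit theorem.
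\item The same few lines give an explicit error bound that does not depend on the network. Of the normal distribution, they use only the first, second, and fourth moments.
\end{itemize}

\textbf{Notations:} The network has $N$ nodes, and $n$ is the sample size. For $S\subset\{1,\dots,N\}$, we write $\mZ_S$ for the block of a matrix $\mZ$ with rows and columns in $S$, and $\|\mZ\|_F$ for the Frobenius norm. The standard deviation of a random variable $X$ is $\sigma(X)$. Since it is the $L^2$ norm of $X-\E X$, it satisfies the triangle inequality $\sigma(\sum_r c_rX_r)\le\sum_r|c_r|\,\sigma(X_r)$, whatever the dependence among the $X_r$.

\section{Problem Formulation}

We adopt the model of \cite{chen2022}. Let $\mG$ be the adjacency matrix of an undirected graph on $N$ nodes, and let $\mu\in(0,1)$ be known. The outputs $\vy_t\in\mathbb{R}^N$ obey
\begin{equation}\label{var}
\vy_0=\mu\vx_0,\qquad \vy_{t+1}=\mA\vy_t+\mu\vx_{t+1}\quad(t\ge0),
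\end{equation}
where the inputs $x_t(k)$, for $t\ge0$ and $1\le k\le N$, are independent standard normal variables. The graph may be random, independently of the inputs. In that case we condition on it. The bounds in Theorem~\ref{thm} are the same for every graph, so they also hold unconditionally.

\begin{assumption}\label{ass}
The combination matrix $\mA$ follows the Laplacian rule
\[
A_{kj}=(1-\mu)\frac{\lambda}{d_{\max}}G_{kj}\quad(k\ne j),\qquad
A_{kk}=(1-\mu)-\sum_{j\ne k}A_{kj},
\]
where $0<\lambda\le1$, $d_k=1+\sum_{j\ne k}G_{kj}$, and $d_{\max}=\max_k d_k$.
\end{assumption}

The condition $\lambda>0$ appears in \cite{chen2022} as the statement that linked nodes have a positive weight. Since $A_{kk}=(1-\mu)\big(1-\lambda(d_k-1)/d_{\max}\big)\ge0$, the matrix $\mA$ is symmetric and has nonnegative entries, and each of its rows sums to $1-\mu$. We use nothing else about it.

Only the nodes in a set $S$ are observed, and the target is $\mA_S$. The estimator of \cite{chen2022} is the block $[\hA]_S$ of
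\begin{equation}\label{est}
\hA=\frac{1}{\mu^2n}\sum_{t=1}^n\big(\vy_{t+1}\vy_t^T-\vy_{t+2}\vy_{t-1}^T\big).
\end{equation}
Entry $(i,j)$ involves only the outputs at nodes $i$ and $j$, so this block can be computed from the observations.

\section{Main Results}

We first write the outputs as averages of the inputs and compute the mean of the estimator. We then prove consistency and compare the proof with earlier ones.

\subsection{Outputs as Averages of Inputs}

Put $\vx_t=\mathbf{0}$ for $t<0$. The variables $x_t(k)$, now indexed by all integers $t$, are still independent and centered. Iterating \eqref{var} gives $\vy_t=\mu\sum_{a\ge0}\mA^a\vx_{t-a}$, that is,
\begin{equation}\label{avg}
y_t(i)=\sum_{a\ge0}\sum_{k=1}^N w_i(a,k)\,x_{t-a}(k),\qquad w_i(a,k)\triangleq\mu(\mA^a)_{ik}.
\end{equation}
Only finitely many terms of this sum are nonzero. The weights do not depend on $t$, and since $\mA^a$ has nonnegative entries and row sums $(1-\mu)^a$,
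\begin{equation}\label{weights}
w_i(a,k)\ge0,\qquad \sum_{a,k}w_i(a,k)=\mu\sum_{a\ge0}(1-\mu)^a=1.
\end{equation}

The next statement and the cancellation that proves it are due to \cite{chen2022}. We include the proof to keep the paper self-contained.

\begin{proposition}\label{prop}
For every $n\ge1$, $\E[\hA]=\mA$.
\end{proposition}

\begin{proof}
For $t,h\ge0$, the independence of the inputs and the symmetry of $\mA$ give
$\E[\vy_{t+h}\vy_t^T]=\mu^2\sum_{a=0}^t\mA^{a+h}(\mA^a)^T=\mu^2\sum_{a=0}^t\mA^{2a+h}$.
Hence the $t$-th summand in \eqref{est} has mean
\[
\mu^2(\mA+\mA^3+\dots+\mA^{2t+1})-\mu^2(\mA^3+\dots+\mA^{2t+1})=\mu^2\mA.\qedhere
\]
\end{proof}

\subsection{Consistency of the Estimator of $\mA_S$}

The following is \cite[Theorem~1]{chen2022}, with an explicit rate added.

\begin{theorem}\label{thm}
Let the signals follow \eqref{var}, and let Assumption~\ref{ass} hold. For all $n\ge1$, all nodes $i,j$, every set $S$, and every $\epsilon>0$,
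\[
\E\big[\big((\hA)_{ij}-A_{ij}\big)^2\big]\le\frac{8}{\mu^4n},\qquad
P\big(\|[\hA]_S-\mA_S\|_F\ge\epsilon\big)\le\frac{8|S|^2}{\mu^4\epsilon^2n}.
\]
In particular, $[\hA]_S\stackrel{P}{\rightarrow}\mA_S$ as $n\to\infty$.
\end{theorem}

\begin{proof}
\emph{Inputs.} For all integers $p,q$ and all nodes $k,l$, we claim that
\begin{equation}\label{noise}
\sigma\Big(\sum_{t=1}^n x_{t+p}(k)\,x_{t+q}(l)\Big)\le\sqrt{2n}.
\end{equation}
It suffices to show that the summands are uncorrelated and have variance at most $2$. If $(p,k)=(q,l)$, they are independent squares, each of variance $2$ or $0$. Otherwise, each is a product of two independent centered factors, so it has mean $0$ and variance at most $1$. By symmetry, take $p\ge q$. In the product of the summands with indices $s<t$, the centered factor $x_{t+p}(k)$ is independent of the other three factors, so the product has mean $0$. This proves \eqref{noise}.

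\emph{Outputs.} Let $(p,q)$ be $(1,0)$ or $(2,-1)$. By \eqref{avg},
\begin{equation}\label{mix}
\sum_{t=1}^n y_{t+p}(i)\,y_{t+q}(j)
=\sum_{a,k}\sum_{b,l}w_i(a,k)\,w_j(b,l)\sum_{t=1}^n x_{t+p-a}(k)\,x_{t+q-b}(l),
\end{equation}
again with finitely many nonzero terms. By \eqref{weights}, this is a convex combination of sums of the form \eqref{noise}. The triangle inequality shows that its standard deviation is also at most $\sqrt{2n}$.

The entry $(\hA)_{ij}$ is the difference of the two sums \eqref{mix}, divided by $\mu^2n$. Its variance is therefore at most $(2\sqrt{2n})^2/(\mu^2n)^2=8/(\mu^4n)$, and its mean is $A_{ij}$ by Proposition~\ref{prop}. This is the first bound. Summing over $i,j\in S$ and applying Markov's inequality gives the second.
\end{proof}

\begin{remark}
The topology, including the hidden nodes, enters \eqref{mix} only through weights whose total is one. This explains why the entrywise bound does not involve $N$. Its dependence on $\mu$ and $n$ agrees with that found in \cite{vu2025} by spectral methods.
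\end{remark}

\begin{remark}\label{ext}
With a small change, the argument proves $[\hA]_S\stackrel{P}{\rightarrow}\mA_S$ for every symmetric $\mA$ with spectral radius less than one, and for independent, identically distributed (i.i.d.) inputs $x_t(k)$ of any law with mean $0$ and variance $1$. This extension is proved in the supplementary material. Theorem~\ref{thm} does not depend on it.
\end{remark}

Table~\ref{tab} lists the ingredients of each proof. The saving comes from \eqref{mix}: the sum over time is taken inside the average, where its terms are uncorrelated, so the dependence among the outputs never has to be estimated. The longer argument of \cite{vu2025} gives exponential tails, which we do not claim.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the consistency proofs}\label{tab}
\begin{tabular}{p{0.2\linewidth}p{0.36\linewidth}p{0.34\linewidth}}
\hline
Proof & Treatment of time dependence & Further tools\\
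\hline
Chen et al.\ \cite{chen2022} & Covariances of $\vy_s\vy_s^T$ and $\vy_t\vy_t^T$ for all $s,t$, and separate cross terms & Wishart moments, Kronecker products, matrix Stolz theorem\\[2pt]
Vu et al.\ \cite{vu2025} & Eigenvalue bound for a quadratic form in the stacked trajectory & Gershgorin's theorem, Gaussian moment generating function\\[2pt]
Textbook \cite{brockwell1991} (stationary case) & Expansion in the noise, truncation, and a double limit & Law of large numbers, approximation theorem for the truncation\\[2pt]
\textbf{This paper} & Exact convex combination \eqref{mix} & Triangle inequality\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have given an elementary proof that the estimator of Chen, Wang, and Shen is consistent under partial observability. Because the Laplacian diffusion only averages its inputs, a uniform variance bound for the sample correlations of the noise also holds for those of the outputs. Together with unbiasedness, this gives a mean squared error of at most $8/(\mu^4n)$ per entry on every network.

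\section{Supplementary Material}

\textbf{Notations:} Let $\rho<1$ be the spectral radius of the symmetric matrix $\mA$. For an integrable random variable $X$, put $\delta(X)\triangleq\E|X-\E X|$. Like $\sigma$, it satisfies the triangle inequality, and $\delta(X)\le\sigma(X)$.

\subsection{Proof of Remark~\ref{ext}}

Proposition~\ref{prop} and the identities \eqref{avg} and \eqref{mix} remain valid, with the same proofs. Each row of $\mA^a$ has Euclidean norm at most $\rho^a$. By the Cauchy--Schwarz inequality, \eqref{weights} can thus be replaced by
\[
\sum_{a,k}|w_i(a,k)|\le\frac{\mu\sqrt N}{1-\rho}.
\]

Let $W$ be the sum in \eqref{noise}. If $(p,k)\ne(q,l)$, the argument for \eqref{noise} needs only second moments and gives $\delta(W)\le\sigma(W)\le\sqrt n$. If $(p,k)=(q,l)$, then $W$ is a sum of $m$ i.i.d.\ squares for some $0\le m\le n$, so
\[
\delta(W)=e_m\triangleq\E\Big|\sum_{t=1}^m\big(x_t(1)^2-1\big)\Big|.
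\]
The $L^1$ law of large numbers states that averages of i.i.d.\ integrable variables converge in $L^1$ to their mean. Hence $e_m/m\to0$, and so $\eta_n\triangleq\max\{\sqrt n,e_1,\dots,e_n\}$ satisfies $\eta_n/n\to0$. In both cases $\delta(W)\le\eta_n$, for all $p,q,k,l$.

Applying the triangle inequality for $\delta$ to \eqref{mix} and using Proposition~\ref{prop}, we obtain
\[
\E\big|(\hA)_{ij}-A_{ij}\big|\le\frac{2N}{(1-\rho)^2}\cdot\frac{\eta_n}{n}\longrightarrow0.
\]
Summing over $i,j\in S$ and applying Markov's inequality proves the remark for a fixed $\mA$. If $\mA$ is random and independent of the inputs, condition on $\mA$ and apply bounded convergence to the conditional probabilities. \qed

\end{document}
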